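# A SHORT PROOF OF WIENER-HOPF FACTORIZATION FOR REGULAR M-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of C.-H. Guo states that the Riccati equation $XCX-XD-AX+B=0$ has a minimal nonnegative solution $S$, with $D-CS$ an M-matrix, when its coefficients form a nonsingular or irreducible singular M-matrix $K$. The Wiener-Hopf factorization of $K$ follows from it. We prove the theorem by writing the equation as $X=F(X)$, where $F(X)$ is a product of three nonnegative matrices. The only estimate needed then takes one line. The same proof covers every regular M-matrix, that is, every Z-matrix $K$ with $Kv\ge0$ for some $v>0$. We also give short proofs of uniqueness in the nonsingular case, of the eigenvalue classification in the irreducible singular case, and of the validity of the Schur method in both cases.

**Key words.** nonsymmetric algebraic Riccati equations, regular M-matrices, Wiener-Hopf factorization, substochastic matrices, Schur method

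**AMS subject classifications.** 15A24, 15B48, 15B51

## 1. Introduction.

Let $A,B,C,D$ be real matrices of sizes $m\times m$, $m\times n$, $n\times m$, $n\times n$. We study the equation

$$\mathcal R(X)=XCX-XD-AX+B=0 \tag{1.1}$$

through the two matrices

$$K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix},\qquad H=\begin{pmatrix}D&-C\\B&-A\end{pmatrix}. \tag{1.2}$$

Inequalities between matrices are entrywise. A *Z-matrix* is a matrix $sI-N$ with $N\ge0$, and it is an *M-matrix* when $s$ is at least the spectral radius of $N$. Following [6], an M-matrix $M$ is called *regular* if $Mv\ge0$ for some $v>0$. A vector $v\in\mathbb R^{n+m}$ has blocks $v_1\in\mathbb R^n$ and $v_2\in\mathbb R^m$. We write $\mathbb C_>$ and $\mathbb C_<$ for the open right and left half-planes. Every $1\times1$ matrix counts as irreducible.

When $-K$ generates a Markov chain, (1.1) and its dual equation describe the Wiener-Hopf factorization of the chain, which was first obtained by probabilistic methods [1, 11]. The main theorem of Guo [4, Theorems 3.1 and 4.1] establishes the minimal nonnegative solution and the factorization algebraically, for $K$ a nonsingular M-matrix or an irreducible singular M-matrix. Poloni [9, Section 4] gives a condensed version of the existence proof, and Guo [6] extends the theorem to regular M-matrices. All three proofs estimate the iterates of an implicit recursion.

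Our proof starts instead from the identities

$$\begin{pmatrix}X&I\end{pmatrix}K\begin{pmatrix}I\\X\end{pmatrix}=-\mathcal R(X),\qquad \begin{pmatrix}X&I\end{pmatrix}\begin{pmatrix}I\\X\end{pmatrix}=2X. \tag{1.3}$$

To see their use, suppose that $K=I-N$ with $N$ substochastic (nonnegative, with row sums at most one). Then (1.1) reads

$$X=\begin{pmatrix}\tfrac12X&\tfrac12I\end{pmatrix}N\begin{pmatrix}I\\X\end{pmatrix}.$$

If $X$ is substochastic, so is each of the three factors, and hence so is their product. The iterates starting from zero are therefore increasing and bounded, and their limit solves the equation.

Theorems 2.1 and 3.1 below give the complete proof of the main theorem, in the generality of [6]. The other results recover the structure theory that accompanies it in [4, Theorems 3.3, 4.2, 4.7, 4.8, and 5.1], and are not used in its proof. All the statements are known, and our contribution lies in the proofs. Section 5 compares these with the earlier arguments and records what is borrowed from them.

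Beyond elementary linear algebra, we use only the following textbook facts (see [3, Chapters 2 and 6]).

**THEOREM 1.1.** *Let $M$ be a Z-matrix.*

(1) *If $Mv\ge0$ for some $v>0$, then $M$ is an M-matrix. It is a nonsingular M-matrix if and only if $Mv>0$ for some $v>0$.*

(2) *If $M$ is an M-matrix, then its nonzero eigenvalues lie in $\mathbb C_>$.*

(3) *If $M$ is an irreducible singular M-matrix, then zero is an algebraically simple eigenvalue, with positive left and right eigenvectors.*

In particular, nonsingular M-matrices and irreducible singular M-matrices are regular.

## 2. Existence of the minimal nonnegative solution.

The singular and nonsingular cases are treated together.

**THEOREM 2.1.** *Let $K$ be a Z-matrix with $Kv\ge0$ for some $v>0$. Then (1.1) has a nonnegative solution $S$ such that $S\le Y$ whenever $Y\ge0$ and $\mathcal R(Y)\le0$. In particular, $S$ is the minimal nonnegative solution. Moreover, $Sv_1\le v_2$, and $D-CS$ is a regular M-matrix, which is nonsingular if $K$ is nonsingular.*

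*Proof.* Choose $s>0$ with $N=sI-K\ge0$. By (1.3),

$$F(X):=\frac1{2s}\begin{pmatrix}X&I\end{pmatrix}N\begin{pmatrix}I\\X\end{pmatrix}=X+\frac1{2s}\mathcal R(X). \tag{2.1}$$

The product form shows that $0\le X\le Y$ implies $0\le F(X)\le F(Y)$. If $X\ge0$ and $Xv_1\le v_2$, then applying the three factors in turn gives

$$2sF(X)v_1\le\begin{pmatrix}X&I\end{pmatrix}Nv\le s\begin{pmatrix}X&I\end{pmatrix}v\le2sv_2. \tag{2.2}$$

So the sequence $X_0=0$, $X_{k+1}=F(X_k)$ is nondecreasing and satisfies $X_kv_1\le v_2$. As $v_1>0$, it converges. Its limit $S$ is a fixed point of $F$, hence a solution of (1.1), and $Sv_1\le v_2$. If $Y\ge0$ and $\mathcal R(Y)\le0$, then $F(Y)\le Y$, so $X_k\le Y$ for all $k$ and $S\le Y$.

Finally, $D-CS$ is a Z-matrix and

$$(D-CS)v_1\ge Dv_1-Cv_2\ge0.$$

If $K$ is nonsingular, we may take $v$ with $Kv>0$, which does not change $S$ and makes the last inequality strict. Theorem 1.1(1) completes the proof. □

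The product form also shows where $S$ can vanish. The positivity in the next theorem is due to Guo [5], and the irreducibility is [4, Theorem 3.3].

**THEOREM 2.2.** *If $K$ is an irreducible M-matrix, then $S>0$ and $D-CS$ is irreducible.*

*Proof.* Call a nonzero vector $y\ge0$ *closed* for a square matrix $P\ge0$ if $Py$ vanishes wherever $y$ does. By the definition of reducibility, $P$ is irreducible exactly when all its closed vectors are positive.

Take $P=sI-D+CS\ge0$. For a nonzero $y\ge0$, write

$$b=\begin{pmatrix}y\\Sy\end{pmatrix},\qquad Nb=\begin{pmatrix}Py\\c\end{pmatrix}.$$

Then $c\ge0$, and $F(S)=S$ gives

$$2sSy=SPy+c. \tag{2.3}$$

Thus $c$ vanishes wherever $Sy$ does. If $y$ is closed for $P$, it follows that $b$ is closed for the irreducible matrix $N$, so $y>0$ and $Sy>0$. In particular, $P$ is irreducible, and so is $D-CS$.

Suppose that row $i$ of $S$ contains a zero. Put $y_j=1$ if $S_{ij}=0$, and $y_j=0$ otherwise. Then $(Sy)_i=0$, so $(SPy)_i=0$ by (2.3). Hence $(Py)_j=0$ whenever $S_{ij}>0$, which says that $y$ is closed for $P$. But then $Sy>0$, a contradiction. □

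## 3. Wiener-Hopf factorization.

Let $K$ be a regular M-matrix. Interchanging its two block rows and its two block columns preserves regularity, nonsingularity, and irreducibility. It replaces (1.1) by the dual equation

$$YBY-YA-DY+C=0. \tag{3.1}$$

By Theorem 2.1, equations (1.1) and (3.1) have minimal nonnegative solutions $S_1$ and $S_2$. Put

$$G_1=D-CS_1,\quad G_2=A-BS_2,\quad U_1=\begin{pmatrix}I\\S_1\end{pmatrix},\quad U_2=\begin{pmatrix}S_2\\I\end{pmatrix},\quad W=\begin{pmatrix}U_1&U_2\end{pmatrix}.$$

**THEOREM 3.1.** *If $K$ is a regular M-matrix, then so are $G_1$ and $G_2$, and*

$$\begin{pmatrix}D&-C\\B&-A\end{pmatrix}\begin{pmatrix}I&S_2\\S_1&I\end{pmatrix}=\begin{pmatrix}I&S_2\\S_1&I\end{pmatrix}\begin{pmatrix}G_1&0\\0&-G_2\end{pmatrix}. \tag{3.2}$$

*Proof.* The first assertion is part of Theorem 2.1. The two block columns of (3.2), namely $HU_1=U_1G_1$ and $HU_2=-U_2G_2$, restate (1.1) and (3.1). □

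This finishes the proof of the main theorem. We now turn to the finer properties of the factors. The following observation is taken from [8, proof of Theorem 2].

**LEMMA 3.2.** *If $K$ is a regular M-matrix and at least one of $G_1,G_2$ is nonsingular, then $W$ is nonsingular.*

*Proof.* By Theorem 1.1(2), $G_1$ and $-G_2$ have no common eigenvalue. The complex column spaces of $U_1$ and $U_2$ intersect in an invariant subspace of $H$. Any eigenvector in it would give a common eigenvalue, so the intersection is zero. Both $U_1$ and $U_2$ have full column rank, so $W$ is nonsingular. □

**THEOREM 3.3.** *Let $K$ be a nonsingular M-matrix. Then $G_1$, $G_2$, and $W$ are nonsingular, and $H$ has $n$ eigenvalues in $\mathbb C_>$ and $m$ in $\mathbb C_<$. No other pair of real matrices $S_1,S_2$ satisfies a relation (3.2) in which $G_1$ and $G_2$ are M-matrices.*

*Proof.* The three matrices are nonsingular by Theorem 2.1 and Lemma 3.2. So (3.2) is a similarity, and the column spaces of $U_1$ and $U_2$ are the spectral subspaces of $H$ for $\mathbb C_>$ and $\mathbb C_<$.

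Suppose that $H\binom IX=\binom IXG$ with $G$ an M-matrix. The eigenvalues of $G$ are eigenvalues of $H$, so they are nonzero and lie in $\mathbb C_>$. Hence $\binom IX=U_1Z$ for some $Z$. Comparing blocks gives $Z=I$ and $X=S_1$. The argument for $S_2$ is the same, with $-H$ in place of $H$. □

Now let $K$ be an irreducible singular M-matrix. Choose $u,v>0$ with $u^TK=0$ and $Kv=0$, and put

$$\mu=u_1^Tv_1-u_2^Tv_2.$$

The next theorem contains [4, Theorems 4.7 and 4.8]. It needs neither their positivity assumption nor their conditions on the columns of $B$ and $C$. That these can be dropped is known (see [5] and [6, Theorem 10]).

**THEOREM 3.4.** *Let $K$ be an irreducible singular M-matrix. Then*

(1) *$G_1$ is singular $\iff S_1v_1=v_2\iff\mu\ge0$.*

(2) *$G_2$ is singular $\iff S_2v_2=v_1\iff\mu\le0$.*

(3) *$W$ is singular if and only if $\mu=0$.*

(4) *The numbers of eigenvalues of $H$ in $\mathbb C_>$, at zero, and in $\mathbb C_<$, counted with algebraic multiplicity, are*

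$$(n-1,\,1,\,m)\ \text{ if }\mu>0,\qquad(n-1,\,2,\,m-1)\ \text{ if }\mu=0,\qquad(n,\,1,\,m-1)\ \text{ if }\mu<0.$$

*Proof.* The product (2.1) can also be estimated from the left. If $X\ge0$ and $u_2^TX\le u_1^T$, then

$$2s\,u_2^TF(X)\le u^TN\begin{pmatrix}I\\X\end{pmatrix}=s\,u^T\begin{pmatrix}I\\X\end{pmatrix}\le2s\,u_1^T.$$

Hence $u_2^TX_k\le u_1^T$ for all the iterates in the proof of Theorem 2.1. We therefore have

$$z^T:=u_1^T-u_2^TS_1\ge0,\qquad w:=v_2-S_1v_1\ge0,\qquad\mu=z^Tv_1-u_2^Tw. \tag{3.3}$$

The null space of $H$ equals that of $K$ and is spanned by $v$. Since $HU_1=U_1G_1$, the matrix $G_1$ is singular exactly when $v$ lies in the column space of $U_1$, that is, when $w=0$. If $w=0$, then $\mu\ge0$ by (3.3). If $w\ne0$, then $G_1$ is nonsingular and

$$z^TG_1=\begin{pmatrix}u_1^T&-u_2^T\end{pmatrix}HU_1=u^TKU_1=0,$$

so $z=0$ and $\mu=-u_2^Tw<0$. This proves (1). Applying (1) to the dual equation, for which $\mu$ changes sign, gives (2).

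If $\mu\ne0$, then exactly one of $G_1,G_2$ is singular, so $W$ is nonsingular by Lemma 3.2. If $\mu=0$, then $U_1v_1=v=U_2v_2$, so $W$ is singular. This proves (3).

By Theorems 2.2 and 1.1, each $G_i$ has at most one zero eigenvalue, and its other eigenvalues lie in $\mathbb C_>$. For $\mu\ne0$, assertion (4) follows because (3.2) is a similarity. For $\mu=0$, the column spaces of $U_1$ and $U_2$ supply $n-1$ eigenvalues of $H$ in $\mathbb C_>$ and $m-1$ in $\mathbb C_<$. The left and right null vectors $(u_1^T\ \ {-u_2^T})$ and $v$ of $H$ have product $\mu=0$, so zero is not a simple eigenvalue. It accounts for the two remaining eigenvalues. □

## 4. The Schur method.

Once the eigenvalues have been located, [4, Theorem 5.1] follows by the argument given there. We include it for completeness.

**THEOREM 4.1.** *Let $K$ be a nonsingular M-matrix or an irreducible singular M-matrix. Let $T=Q^THQ$, with $Q$ orthogonal, be a real Schur form whose diagonal blocks are ordered by nonincreasing real part of their eigenvalues. Write the first $n$ columns of $Q$ as $\binom{Q_{11}}{Q_{21}}$, with $Q_{11}$ square. Then $Q_{11}$ is nonsingular and $S_1=Q_{21}Q_{11}^{-1}$.*

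*Proof.* By Theorems 3.3 and 3.4, $H$ has no nonzero eigenvalue on the imaginary axis. The eigenvalues of $G_1$ are all those of $H$ in $\mathbb C_>$, together with one zero if there are only $n-1$ of them. Real eigenvalues occupy $1\times1$ blocks of $T$, so the leading $n\times n$ part of $T$ consists of whole blocks and has the same eigenvalues as $G_1$.

Only one invariant subspace of $H$ carries these eigenvalues. It is the spectral subspace for $\mathbb C_>$, with the one-dimensional null space of $H$ added if a zero is included. Thus $\binom{Q_{11}}{Q_{21}}=U_1Z$ with $Z$ nonsingular, which gives $Q_{11}=Z$ and $Q_{21}=S_1Q_{11}$. □

## 5. Comparison of proofs.

We retain from [4] the plan of iterating monotonically from zero and bounding $X_kv_1$ by $v_2$. The relation $z^TG_1=0$ also comes from [4], and the inequality $z\ge0$ appears in [6, Lemma 9]. The map $F$ belongs to the family of splitting iterations

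$$A_1X_{k+1}+X_{k+1}D_1=X_kCX_k+X_k(D_1-D)+(A_1-A)X_k+B \tag{5.1}$$

studied in [4, 7]: it is the case $A_1=sI$, $D_1=sI$.

Passing from $K$ to $I-K/s$ is the familiar device of uniformization. Ramaswami [10] used it to relate fluid queues to quasi-birth-death processes, whose transition blocks also contain the weights $\frac12$ (see [2, Section 4]). That route introduces a second matrix equation, whose solution must then be identified. What we add is the use of the factored form (2.1), which yields the bound directly for (1.1). We have not found this argument in the literature.

The existence proofs in [4, 6] take $A_1,D_1$ to be the diagonal parts of $A,D$, while [9] takes $A_1=A$ and $D_1=D$. The proof of Theorem 2.1 removes two steps from them.

First, those proofs need the operator on the left of (5.1) to have a nonnegative inverse. In [4] this is deduced by showing that $A$ and $D$ are nonsingular M-matrices. For a regular M-matrix the operator can be singular, and [6, Theorem 2] needs a reduction to a smaller equation followed by a second proof of minimality. In (2.1) there is nothing to invert.

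Second, their inductions leave a term $X_{k+1}D_1v_1$, which must be cancelled against $X_kD_1v_1$ by using the monotonicity of the sequence. In (2.2) there is no such term, and $F$ maps the whole set $\{X\ge0:Xv_1\le v_2\}$ into itself. The following example shows that the earlier iterations lack this property.

*Example 5.1.* Let $n=2$, $m=1$, $v=(1,1,1)^T$, and

$$K=\begin{pmatrix}2&-2&0\\0&1&-1\\-1&0&1\end{pmatrix}.$$

Then $K$ is irreducible, $Kv=0$, and the set above consists of the substochastic rows $(x_1,x_2)$. One step of the iteration used in [4, 6] sends $(1,0)$ to $(\frac13,1)$. One step of the iteration used in [9] sends $(0,1)$ to $(\frac13,\frac56)$. Both images lie outside the set. With $s=2$, the map $F$ sends these two rows to $(\frac12,\frac12)$ and $(\frac14,\frac34)$.

The map $F$ was chosen to shorten the proof, and we make no claim for its numerical efficiency. The analysis of Newton's method and of convergence rates in [4] is not treated here.
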